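\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper]{geometry}

\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\vskip.1in\noindent\underline{\bf #1}\ }

\begin{document}

\title{The Limits of Entropy Dampening on the Mean-Field Potts Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhatnagar and Randall showed that simulated tempering mixes polynomially for the mean-field 3-state Potts model if the entropy is dampened along with the energy. We determine how many colors this method can handle. Our results concern the critical model with $n$ vertices and $3\le q\le n^{1/3}$ colors, with single-site Metropolis moves.

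With polynomially many of their distributions, tempering and swapping take time at least $(cq)^{q/2}/n^{O(1)}$. We then allow each distribution to dampen the entropy by any exponent in $[0,1]$ and to reweight the energy by an arbitrary function. The best mixing time of tempering over this class is $\exp(\Theta(q^{1/3}))$ up to factors polynomial in $n$, and the lower bound also holds for swapping. In particular, tempering with such distributions can mix polynomially if and only if $q=O(\log^3 n)$.
\end{abstract}

\maketitle

\section{Introduction}

A local Markov chain converges slowly when its target distribution has several well separated modes. Simulated tempering \cite{MP} and swapping \cite{Gey} try to connect the modes through a sequence, or {\em ladder}, of auxiliary distributions. Whether they succeed depends on the ladder, and mean-field spin systems are the standard setting in which to study this dependence.

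Madras and Zheng \cite{MZ} proved that a ladder of Gibbs distributions works for the mean-field Ising model. Bhatnagar and Randall \cite{BR} proved that heating fails for the critical 3-state Potts model, whose phase transition is of first order. General criteria for fast and slow mixing were given by Woodard, Schmidler and Huber \cite{WSH1,WSH2}. Bhatnagar and Randall also found a remedy, {\em entropy dampening}. They raise the distribution of the color counts to a power in $[0,1]$, which scales down the entropy and the energy together. The resulting Flat-tempering chain mixes polynomially for three colors. Later work on the mean-field Potts model treats sequential Monte Carlo \cite{PJT}, equi-energy sampling \cite{EL}, high-entropy initializations \cite{BGZ} and annealing \cite{HJLWZ}. In all of these the number of colors $q$ is fixed.

The analysis in \cite{BR} pays a factor for the number of possible color counts, which is polynomial in $n$ only for bounded $q$. One might hope that this loss comes from the proof, since the critical model has just $q+1$ modes and can be sampled in polynomial time by dynamic programming. We show that entropy dampening has a real limit, and we locate it. We work at the critical temperature, with $q\le n^{1/3}$ and single-site Metropolis moves.

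First, Flat-tempering and Flat-swap are superpolynomially slow once $q\gg\log n/\log\log n$. The same is true for any ladder that keeps the color counts in the same order of likelihood.

Our main result concerns a much more flexible use of the idea. Each distribution may dampen the entropy by its own exponent and weight the energy by its own arbitrary function. This includes ordinary tempering, entropy dampening, multicanonical weights \cite{BN} and combinations of them. We prove that every such ladder needs time $\exp(\Omega(q^{1/3}))$, and we construct one on which tempering takes time $\exp(O(q^{1/3}))$, both up to polynomial factors in $n$. So the method can be extended to order $\log^3 n$ colors and no further. We know of no earlier lower bound for entropy dampening on the complete graph.

The obstruction is a condensation transition. When the entropy is removed completely, the color counts are uniform on a simplex, and fixing the energy confines them to a sphere. Chatterjee \cite{Cha} proved that on the intersection of a simplex and a large enough sphere, one coordinate carries the excess energy; see also \cite{SEM}. Gradenigo, Iubini, Livi and Majumdar \cite{GILM} found by a saddle-point calculation that in dimension $q$ this transition is of first order at the scale $q^{1/3}$. That scale goes back to Nagaev's work on stretched exponential tails \cite{Nag}. On lattices, Neuhaus and Hager \cite{NH} identified droplet condensation as a cause of slow multicanonical sampling. The mechanism and the exponent therefore come from these works. What we add is a single cut that is a bottleneck for every dampening exponent and every energy at once, and a flow showing that a well chosen ladder has no worse bottleneck.

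Sections \ref{sec:model} and \ref{sec:chains} define the model and the algorithms, and Section \ref{sec:results} states the theorems. Section \ref{sec:gibbs} gives estimates on the Gibbs distribution that are uniform in $q$. The lower bounds are proved in Sections \ref{sec:flat} and \ref{sec:lower}, and the upper bound in Section \ref{sec:upper}.

\section{The Potts Model and Markov Chains}\label{sec:model}

Let $\Omega=\{1,\ldots,q\}^n$. Write $\Delta_j(F)$ for the set of vectors of $j$ nonnegative integers with sum $F$, and let $\Delta=\Delta_q(n)$. The {\em total spins} $\sigma(x)\in\Delta$ of a configuration $x$ count the vertices of each color. The class $\Omega_\sigma$ of configurations with total spins $\sigma$ has size $n!/\prod_j\sigma_j!$. Put $H(\sigma)=\sum_j\sigma_j^2$. The Gibbs distribution and the critical inverse temperature are
\[
\pi_\beta(x)\propto e^{\beta H(\sigma(x))/2n},\qquad \beta_c=\frac{2(q-1)}{q-2}\log(q-1).
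\]
Our $\beta$ is $n$ times that of \cite{BR}. We write $\pi=\pi_{\beta_c}$ and $k=n/q$. Every distribution $\rho$ on $\Omega$ that we use is uniform on each class. We regard it as a distribution on $\Delta$ by setting $\rho(\sigma)=\rho(\Omega_\sigma)$.

Throughout, $q\ge3$ and $n\ge q^3$, so that $k\ge q^2$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $X\preceq Y$ for $X\le n^CY$.

\subsection{Markov Chains}
For a reversible chain $P$ with stationary distribution $p$, the spectral gap $Gap(P)$ is the infimum over nonconstant $F$ of the Dirichlet form $\frac12\sum_{x,y}p(x)P(x,y)(F(x)-F(y))^2$ divided by $\Var_p F$. Let $\tau$ be the worst-case mixing time to total variation distance $1/4$. We use the standard bounds \cite{LPW}
\begin{equation}\label{eq:mix}
\frac{c}{Gap(P)}\le\tau\le C\max\Big(\frac1{Gap(P)},\frac1{\min_xP(x,x)}\Big)\log\frac4{\min_x p(x)}.
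\end{equation}

Two points of $\Delta$ are {\em adjacent} if one is obtained from the other by moving a unit between two colors. For a finite measure $\mu$ on $\Delta$ define
\[
\cE_\mu(f)=\sum_{\{\sigma,\sigma'\}\text{ adjacent}}\min(\mu(\sigma),\mu(\sigma'))\,(f(\sigma)-f(\sigma'))^2 .
\]
This form is increasing and homogeneous in $\mu$. We write $\mu(f)=\sum_\sigma\mu(\sigma)f(\sigma)$.

\section{Tempering and Swapping with Dampened Distributions}\label{sec:chains}

A {\em ladder} is a sequence of distributions $\rho_0,\ldots,\rho_M$ with $M\ge1$ and $\rho_M=\pi$. A {\em level move} for $\rho_i$ proposes a uniform color at a uniform vertex and accepts by the Metropolis rule for $\rho_i$.

\vskip.05in
\noindent$\bullet$ The \underline{\bf tempering chain} has states $(x,i)$ with $\rho_i(x)>0$, and stationary distribution $\rho_i(x)/(M+1)$. With probability $1/2$ it makes a level move. Otherwise it proposes $i+1$ or $i-1$ with equal probability and accepts by the Metropolis rule.

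\vskip.05in
\noindent$\bullet$ The \underline{\bf swapping chain} lives on the support of $\prod_i\rho_i$. With probability $1/2$ it makes a level move in a uniform coordinate. Otherwise it proposes to exchange a uniform pair of consecutive coordinates and accepts by the Metropolis rule.

\begin{definition}
A distribution $\rho$ is {\em order-preserving} if $\rho(\sigma)=g(\pi(\sigma))$ for a nondecreasing function $g$. It is {\em dampened} if
\[
\rho(\sigma)=|\Omega_\sigma|^{s}\,w(H(\sigma))
\]
for some $s\in[0,1]$ and some function $w\ge0$.
\end{definition}

Flat-tempering and Flat-swap \cite{BR} use $\rho_i(\sigma)\propto\pi(\sigma)^{i/M}$, which has both properties. Gibbs and multicanonical distributions are dampened, with $s=1$.

Both lower bounds come from the following form of the conductance argument of \cite{BR}.

\begin{lemma}\label{lem:cut}
Let $A\subset\Delta$, and let $B$ contain every point of $A$ adjacent to $A^c$. Suppose that $\pi(A),\pi(A^c)\ge\kappa$ and that $\rho_i(B)\le\delta$ for all $i$. Then the gaps of tempering and swapping are both at most $\min\big((M+1)\delta/\kappa,\sqrt{3\delta/\kappa}\big)$.
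\end{lemma}
\begin{proof}
For swapping, the number of coordinates in $A$ has Dirichlet form at most $\delta/2$ and variance at least $\kappa/2$. So the gap is at most $\min(2,\delta/\kappa)$. For tempering, the indicator of $A$ has Dirichlet form at most $\delta/2$ and variance at least $\kappa/(2(M+1))$, which gives the first bound. The test function $i$ gives the bound $3/(M+1)$, and we take the geometric mean of the two.
\end{proof}

\section{Results for Many Colors}\label{sec:results}

Recall that the target is the critical distribution $\pi$. We begin with the ladder of \cite{BR} and its relatives.

\begin{maintheorem}\label{thm:flat}
Let $3\le q\le n^{1/3}$. For every ladder of order-preserving distributions, the tempering and swapping chains have $\tau\ge (cq)^{q/2}/(Mn^C)$.
\end{maintheorem}

The second bound in Lemma \ref{lem:cut} will also give $\tau\ge(cq)^{q/4}/n^C$ for every $M$. Our main results determine what can be gained by choosing the dampening and the energy weights freely.

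\begin{maintheorem}\label{thm:lower}
Let $3\le q\le n^{1/3}$. For every ladder of dampened distributions, of any length, the tempering and swapping chains have $\tau\ge n^{-C}e^{cq^{1/3}}$.
\end{maintheorem}

\begin{maintheorem}\label{thm:upper}
Let $3\le q\le n^{1/3}$. There is a ladder of $O(n^2)$ dampened distributions for which the tempering chain has $\tau\le n^Ce^{Cq^{1/3}}$.
\end{maintheorem}

\begin{corollary}
Let $3\le q(n)\le n^{1/3}$. Tempering mixes polynomially on some sequence of ladders of dampened distributions if and only if $q(n)=O(\log^3n)$.
\end{corollary}

We do not claim an upper bound for swapping, or one that matches Theorem \ref{thm:flat}. For bounded $q$, Theorems \ref{thm:flat} and \ref{thm:lower} hold by adjusting the constants, and Theorem \ref{thm:upper} is checked at the end of its proof. So from now on $q$ exceeds a large absolute constant. Terms $o(\cdot)$ refer to $q\to\infty$, uniformly in $n\ge q^3$.

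\section{The Gibbs Distribution with Many Colors}\label{sec:gibbs}

For fixed $q$ the shape of the Gibbs distribution is well known; see for example \cite{CDLLPS}. We need errors that are polynomial in $n$ with an exponent independent of $q$. For $\beta\in[\beta_c,3\log n]$ put $L=n/\beta$ and $o_\beta=\pi_\beta(\,\cdot\mid H\ge0.9n^2)$. Since $q$ is large, $L/2\le n/20$. The first lemma lets us ignore states with two large colors.

\begin{lemma}\label{lem:sweep}
Let $(\mu,G)$ be one of the following pairs.
\begin{enumerate}[(i)]
\item $\mu=\pi$, and $G$ is the set where at most one $\sigma_j$ exceeds $L/2$ (with $\beta=\beta_c$).
\item $\mu=o_\beta$, and $G=\{\max_j\sigma_j\ge n-L/2\}$.
\end{enumerate}
Then $\mu(G)\ge1/2$, and $\mu(f^2)\preceq\mu(f^21_G)+\cE_\mu(f)$ for all $f$.
\end{lemma}

The second lemma describes a single color when the others are small. Let
\[
\phi_\beta(x)=-x\log x-(1-x)\log\frac{1-x}{q-1}+\frac\beta2\Big(x^2+\frac{(1-x)^2}{q-1}\Big),
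\qquad \phi_\beta''(x)=\frac{\beta q}{q-1}-\frac1{x(1-x)}.
\]
Thus $\phi_\beta$ is concave on $[1-\frac1{2\beta},1]$. The function $\phi=\phi_{\beta_c}$ satisfies $\phi(x)=\phi(1-x)$, and $\phi'$ vanishes at $1/q$, $1/2$ and $1-1/q$. Since $\phi''$ has at most two zeros, $\phi$ increases on $[0,1/q]$ and decreases on $[1/q,1/2]$. Its maximum is $\phi(1/q)=\log q+\beta_c/2q$.

\begin{lemma}\label{lem:marginal}
Let $Y_\beta(m)$ be the sum of $|\Omega_\sigma|e^{H(\sigma)/2L}$ over all $\sigma$ with $\sigma_1=m$ and $\sigma_j\le L/2$ for $j\ge2$. If $(n-m)/(q-1)\le L/8$, then $Y_\beta(m)\preceq e^{n\phi_\beta(m/n)}\preceq Y_\beta(m)$.
\end{lemma}

The hypothesis holds for $m\ge n-L/2$, and for every $m$ when $\beta=\beta_c$. The two lemmas imply that the ordered and disordered phases coexist.

\begin{corollary}\label{cor:coexist}
We have $\pi(x)\succeq q^{-n}$ for all $x\in\Omega$, and $\pi(\sigma_1=n-\lfloor k\rfloor)\succeq1$.
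\end{corollary}
\begin{proof}
The partition function is at most $2q\sum_mY_{\beta_c}(m)\preceq e^{n\phi(1/q)}=q^ne^{\beta_cn/2q}$. The first claim follows since $H\ge n^2/q$. The second follows since $n\phi(\lfloor k\rfloor/n)=n\phi(1/q)-O(q/n)$.
\end{proof}

\subsection{Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:sweep}]
Moving a unit from a color of size $x$ to a color of size $y$ multiplies $\pi_\beta(\sigma)$ by $\frac{x}{y+1}e^{(y+1-x)/L}$. We claim that from each $\sigma\notin G$ of positive weight, repeating one such move increases $\mu$ at every step, and by a factor of at least $n^5$ in total. Let $d=\lceil5\log_2n\rceil$.

In case (i), suppose first that some color has size in $(L/2,3L]$. Move $d$ units from it to a smallest color. Each factor is at least $e^{-3}(L/2-d)/(k+d)\ge2$. Otherwise two colors exceed $3L$, and we move $\lfloor L\rfloor$ units from the smaller to the larger. The logarithm of the $i$th factor is at least $(y+1-x)(\frac1L-\frac1x)\ge\frac{2i-1}{2L}$, where $x,y$ are the current sizes. These sum to more than $5\log n$.

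In case (ii), $H\le n\max_j\sigma_j$ shows that the largest color has size at least $0.9n$. The second largest has size at least $L/2q\ge2d$. Move $d$ units from it to the largest. This increases $H$, and each factor is at least $e^{0.8\beta}/(4q\beta)\ge2$. The claim follows.

Let $\sigma'$ be the endpoint of the path from $\sigma$. Each point is the endpoint of at most $q^2n\le n^2$ paths, so $\mu(G^c)\le n^{-3}$. Each edge lies on at most $n+1$ paths. Summing $f(\sigma)^2\le2f(\sigma')^2+2(f(\sigma)-f(\sigma'))^2$ and applying Cauchy--Schwarz along the paths gives
$\mu(f^21_{G^c})\le2n^{-3}\mu(f^2)+2n(n+1)\cE_\mu(f)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:marginal}]
Let $a=(n-m)/(q-1)$, and let $X_2,\ldots,X_q$ be the color counts of $n-m$ vertices colored uniformly with $q-1$ colors. Up to a factor $n+1$ from estimating $\binom nm$,
\[
Y_\beta(m)e^{-n\phi_\beta(m/n)}\quad\text{equals}\quad\E\big[e^{\sum_j(X_j-a)^2/2L};\ \max_jX_j\le L/2\big].
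\]
This is at least $1/2$, because $\PP(X_j>L/2)\le(e/4)^{L/2}$.

For the upper bound, replace the $X_j$ by independent Poisson variables of mean $a$, at the cost of a factor $e\sqrt n$. We may assume $a>0$. For one such variable $X$, put $U=|X-a|$ and $R=U^2/(a+U)$. Bernstein's inequality gives $\PP(R\ge y)\le2e^{-y/2}$. Also $U^2\le2aR+R^2$, and $X\le L/2$ implies $a+U\le L/2$. Using $e^y\le1+ye^y$,
\[
\E[e^{U^2/2L};X\le L/2]\le1+\frac{\E[(2aR+R^2)e^{R/4}]}{2L}\le1+\frac{C(a+1)}L .
\]
The product over the colors is at most $e^{C\beta}\preceq1$.
\end{proof}

\section{Torpid Mixing of Flat-Tempering and Flat-Swap}\label{sec:flat}

We cut just outside the ordered modes. There the simplex is narrow, and flattening does nothing to widen it.

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Let $N=\lfloor3k\rfloor$, $A=\{\max_j\sigma_j\le n-N\}$ and $B=\{\max_j\sigma_j=n-N\}$. Most configurations lie in $A$, so Corollary \ref{cor:coexist} gives $\pi(A),\pi(A^c)\succeq1$.

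Let $\Psi(p)=-\sum p_j\log p_j+\frac{\beta_c}2\sum p_j^2$. The unnormalized weight $|\Omega_\sigma|e^{\beta_cH(\sigma)/2n}$ lies between $(n+1)^{-q}e^{n\Psi(\sigma/n)}$ and $e^{n\Psi(\sigma/n)}$. Since $\phi$ is symmetric and $\phi''\le-q/4$ on $[1/q,3/q]$, on $B$ we have
\[
\Psi(\sigma/n)\le\phi(1-N/n)+\frac{\beta_c}2(N/n)^2\le\phi(1/q)-\frac1{3q}.
\]
Let $\Gamma$ be the set where $|\sigma_j-k|\le k/(2\sqrt q)$ for all $j$. Bounding relative entropy by $\chi^2$ distance gives $\Psi(\sigma/n)\ge\phi(1/q)-1/(4q)$ on $\Gamma$. As $n/(12q)>q\log(n+1)$, every point of $\Gamma$ is more likely under $\pi$ than every point of $B$. Hence $\rho(B)\le|B|/|\Gamma|$ for every order-preserving $\rho$.

To count $\Gamma$, take a point with all entries within $1$ of $k$, and add a vector in $\{-R,\ldots,R\}^q$ with sum zero, where $R=\lfloor k/(3\sqrt q)\rfloor$. Zero is the most frequent sum, so $|\Gamma|\ge(k/(2\sqrt q))^q/n$. On the other hand $|B|\le q\binom{N+q-2}{q-2}\le q^3(4k)^q/q!$. Thus $\rho(B)\le n^2(8e/\sqrt q)^q$. Now apply Lemma \ref{lem:cut} and \eqref{eq:mix}.
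\end{proof}

\section{Torpid Mixing for Every Dampened Ladder}\label{sec:lower}

The typical fluctuation of a color ranges from $\sqrt k$ to $k$ as $s$ varies, and $w$ can change it further. We therefore measure the largest color in units of the fluctuations of the configuration itself. Let $r=\varepsilon q^{1/3}$, where $\varepsilon$ is a small absolute constant chosen below. The constants $c,C$ in the proof of Proposition \ref{prop:cut} do not depend on $\varepsilon$, and $q$ is large in terms of $\varepsilon$. Define the following functions of $H$:
\[
v^2=\frac1q\sum_j(\sigma_j-k)^2=\frac{H-nk}q,\qquad K=r\max(v,\sqrt q),\qquad T=\lfloor k+K\rfloor .
\]
Let $A=\{\max_j\sigma_j\le T\}$ and $B=\{\max_j\sigma_j\in\{T-1,T\}\}$. One move changes $K$ by at most $r\sqrt{2/q}<1$, so $B$ contains every point of $A$ adjacent to $A^c$.

\begin{proposition}\label{prop:cut}
Fix $s\in[0,1]$ and a possible value of $H$. Let $\mu$ be the distribution proportional to $|\Omega_\sigma|^s$ on the points with this value of $H$. Then $\mu(B)\preceq e^{-cr}$.
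\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Every dampened distribution is a mixture of such $\mu$. By Lemma \ref{lem:cut} and \eqref{eq:mix}, it remains to show that $\pi(A),\pi(A^c)\succeq1$. We always have $K\le rn/\sqrt q=o(n)$, so $A^c$ contains $\{\sigma_1=n-\lfloor k\rfloor\}$. Under the uniform distribution on $\Omega$, Pearson's statistic $qv^2/k$ has mean $q-1$ and variance at most $2q$, and $\E(\sigma_j-k)^4\le4k^2$. Since $q/r^4\to0$, with probability $1-o(1)$ we have $v^2\ge k/2$ and $\max_j\sigma_j\le k+r\sqrt{k/2}$, and then $\sigma\in A$. Corollary \ref{cor:coexist} gives both bounds.
\end{proof}

We turn to the proposition. With $H$ fixed, $v$, $K$ and $T$ are numbers. We may assume that $\mu(B)>0$. Then $(K-2)^2\le qv^2$ and $H\le n(k+K)$. The latter says $v^2\le kK$, and so
\begin{equation}\label{eq:vrange}
r/2\le v\le rk .
\end{equation}

A {\em tilt} is a function $\nu(x)=e^{-V(x)}$ on the nonnegative integers, with
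\[
V(x)=s\log x!-\alpha x-\lambda x^2+\gamma,
\]
normalized so that $\sum_{x\le T}\nu(x)=1$. Random variables with law $\nu$ take values in $\{0,\ldots,T\}$, but we will also use the values of $\nu$ beyond $T$. The increment $D(x)=V(x+1)-V(x)$ is concave, because
\begin{equation}\label{eq:second}
D(x)-D(x-1)=s\log(1+1/x)-2\lambda .
\end{equation}
Every tilt satisfies $\mu(\sigma)\propto\prod_j\nu(\sigma_j)$ on the support of $\mu$. Therefore, for every integer $y\ge0$,
\begin{equation}\label{eq:ratio}
\mu(B)\le\frac{q\,(\nu(T-1)+\nu(T))}{\nu(y)\,p(y)},\qquad
p(y)=\PP\Big(\sum_{j=2}^qX_j=n-y,\ \sum_{j=2}^qX_j^2=H-y^2\Big),
\end{equation}
where the $X_j$ are independent with law $\nu$. We will choose $\nu$ so that a color of size about $T$ gains weight either by shrinking or by growing.

Call a tilt {\em stable} if $D(T)\ge0$. For a stable tilt, let $x_*$ be the least $x$ with $D(x)\ge0$, let $J=\{x\le T:V(x)\le V(x_*)+1\}$, and let $\ell=|J|$. We need three lemmas, whose proofs are in Section \ref{sec:lowerlemmas}.

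\begin{lemma}\label{lem:shape}
Let $\nu$ be stable, with mean $a\ge1$ and variance $b^2\ge1$. Then $D\ge0$ on $[x_*,T]$, the set $J$ is an interval, and
\[
V(x)-V(x_*)\ge|x-x_*|/(4\ell)\qquad\text{for }x\in\{0,\ldots,T\}\setminus J.
\]
If $T\notin J$, then $D(x_0)\ge1/\ell$ for some $x_0\in J$. Moreover $\nu\ge c/\ell$ on $J$, $\E(X-x_*)^4\le C\ell^4$, $|a-x_*|\le C\ell$, $c\ell\le b\le C\ell$, and $\ell\le Ca$.
\end{lemma}

If the first color has size $t$, the sizes of the others have empirical mean and variance
\[
a_t=\frac{n-t}{q-1},\qquad b_t^2=\frac{q}{q-1}\Big(v^2-\frac{(t-k)^2}{q-1}\Big).
\]
Let $t_0>k$ solve $b_{t_0}=1$. For real $t\in[k,t_0]$, \eqref{eq:vrange} gives
\begin{equation}\label{eq:trange}
t-k\le\sqrt q\,v,\qquad 0\le k-a_t=o(\min(v,k)),\qquad 1\le b_t\le2v .
\end{equation}

\begin{lemma}\label{lem:choice}
There are $t\in[k,t_0]$ and a stable tilt with mean $a_t$ and variance $b_t^2$ such that either $t=k$ or $D(T)=0$.
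\end{lemma}

\begin{lemma}\label{lem:local}
For this tilt and an integer $y\ge0$, put
\[
\Lambda=\max\big(|y-t|/\ell,\ |(y-x_*)^2-(t-x_*)^2|/\ell^2\big).
\]
If $\ell\ge3$ and $\Lambda\le cq$, then $p(y)\succeq e^{-C\Lambda^2/q}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:cut}]
Use the tilt of Lemma \ref{lem:choice}. By Lemma \ref{lem:shape} and \eqref{eq:trange}, $\ell\le Cv$ and $J\subset[k-Cv,k+Cv]$. Hence $K/\ell\ge cr$, the points $T-1,T$ lie to the right of $J$, and $\nu(T)\le\nu(T-1)$. By \eqref{eq:ratio}, it is enough to find $y$ with
\begin{equation}\label{eq:goal}
V(T-1)-V(y)\ge K/(5\ell)\qquad\text{and}\qquad p(y)\succeq e^{-K/(10\ell)}.
\end{equation}

\head{Case 1:} $t=k$. Take $y=x_*$. The first inequality follows from Lemma \ref{lem:shape}. Here $a_t=k$ and $b_t\ge v\ge r/2$. So $\ell\ge3$ and $\Lambda\le C$, and Lemma \ref{lem:local} gives the second.

\head{Case 2:} $D(T)=0$. Since $D(x_0)>0$ and $x_0<T$, \eqref{eq:second} forces $\lambda>0$. We claim that $\ell^2\ge ck$. This is clear if $\ell$ exceeds a small constant times $k$. Otherwise $x_*-\ell\ge k/4$, and both $x_*\pm\ell$ lie in $[0,T]\setminus J$. Then \eqref{eq:second} gives
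\[
2<V(x_*+\ell)+V(x_*-\ell)-2V(x_*)\le4\ell^2/k,
\]
proving the claim. In particular $\ell\ge3$ and $v\ge c\sqrt k\ge\sqrt q$, so $K=rv$.

Take $y=\lceil\max(t,T+K)\rceil$. We have $D(x_0)\ge1/\ell$, $D(T)=0$ and $T-x_0\le2K$. Concavity gives $D(T+j)\le-j/(2\ell K)$ for $j\ge0$, and $D(T-1)+D(T+1)\le0$. Hence
\[
V(T-1)-V(y)\ge\sum_{j=2}^{y-T-1}\frac j{2\ell K}\ge\frac K{5\ell}.
\]

If $t\ge T+K$, then $|y-t|\le1$, so $\Lambda\le C(1+\sqrt q\,v/\ell^2)$. By \eqref{eq:vrange}, $v/\ell^2\le Cr$. Thus $\Lambda=o(q)$ and $\Lambda^2/q\le C+CK/\ell^2=o(K/\ell)$.

If $t<T+K$, then $(t-k)^2\le4r^2v^2=o(qv^2)$. So $b_t\ge v/2$ and $\ell\ge cv$. Both $t$ and $y$ are within $3K$ of $x_*$, so $\Lambda\le Cr^2=o(q)$ and
\[
\Lambda^2/q\le Cr^4/q=C\varepsilon^3r .
\]
This is where the exponent $1/3$ arises. Since $K/\ell\ge cr$, for small enough $\varepsilon$ Lemma \ref{lem:local} gives the second part of \eqref{eq:goal} in both situations.
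\end{proof}

\subsection{Proofs of Technical Lemmas}\label{sec:lowerlemmas}

\begin{proof}[Proof of Lemma \ref{lem:shape}]
We have $D<0$ before $x_*$, and $D\ge0$ on $[x_*,T]$ by concavity. So $J$ is an interval containing $x_*$. On either side, the first point outside $J$ is within distance $\ell$ of $x_*$.

On the left, $D$ is increasing, since it is concave and $D(x_*-1)<D(x_*)$. So $V$ is convex there, and $V(x)-V(x_*)\ge|x-x_*|/\ell$ outside $J$. On the right, if $T\notin J$, some $x_0\ge x_*$ in $J$ has $D(x_0)\ge1/\ell$. The average of a finite nonnegative concave sequence is at least a quarter of its maximum. Applying this to $D$ on $[x_*,x-1]$ proves the displayed bound.

Summing that bound gives $c/\ell\le\nu(x_*)\le e/\ell$. The lower bound on $J$ and the upper bounds on the moments follow. Mass at least $c/\ell$ on each of $\ell$ consecutive nonnegative integers forces $a,b\ge c(\ell-1)$. As $a,b\ge1$, this completes the proof.
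\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:choice}]
The tilts form an exponential family on $\{0,\ldots,T\}$ with statistics $(x,x^2)$. Its mean map is a homeomorphism onto the interior of the convex hull of these points. So whenever $1/4<b^2<a(T-a)$, there is a unique tilt with mean $a$ and variance $b^2$, and it varies continuously. Write $\nu_t$ for the tilt belonging to $(a_t,b_t)$, when this condition holds.

It holds at $t_0$, where the variance is $1$. By Chebyshev's inequality, some $x$ within $2$ of the mean has $\nu_{t_0}(x)\ge3/16$, while $\nu_{t_0}(x\pm20)\le1/324$. So $V(x+20)+V(x-20)-2V(x)>1$. As $x\ge k/2$, \eqref{eq:second} forces $\lambda<0$. Thus $D$ is increasing. It is positive somewhere in $[x,x+19]$, so $D(T)>0$.

Let $t$ be the infimum of the $t'\ge k$ such that, throughout $[t',t_0]$, the tilt is defined and has $D(T)>0$. For those tilts, Lemma \ref{lem:shape} gives $b^2\le Cav\le a(T-a)/2$, because $T-a\ge rv-1$. The inequality $b^2\le a(T-a)/2$ persists at $t$. So $\nu_t$ is defined, and it is stable by continuity. If $t>k$ and $D(T)>0$, we could decrease $t$ further.
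\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
We steer most of the variables close to the target and use a bounded number of them to hit it exactly.

Translate by an integer in $J$ so that $J\supset\{-R,\ldots,R\}$, where $\ell/4\le R\le\ell/2$. The event becomes $\sum X_j=S_1$, $\sum X_j^2=S_2$. Here $S_1\equiv S_2\pmod2$, since $H\equiv n\pmod2$. If $y$ were equal to $t$, these targets would be exactly the expectations. So they differ from the expectations by at most $\Lambda\ell$ and $3\Lambda\ell^2$.

Let $\xi(x)=(x/\ell,x^2/\ell^2)-\E(X/\ell,X^2/\ell^2)$, so that $\E|\xi(X)|^2\le C$. Let $g_1,g_2$ be the multiples of $x$ and of $x^2-R(R+1)/3$ on $\{-R,\ldots,R\}$, zero elsewhere, for which $\sum_xg_i(x)\xi(x)$ is the $i$th unit vector. They sum to zero and are bounded by $C/\ell$. Hence there is an absolute $c_1\in(0,1)$ such that for $|\theta|\le c_1$,
\[
\nu^\theta=\nu+\theta_1g_1+\theta_2g_2
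\]
is a probability distribution with $\nu^\theta\le2\nu$. Under it $\xi$ has mean $\theta$, and its relative entropy with respect to $\nu$ is at most $C|\theta|^2$.

Let $j_0$ be a large absolute constant and $m=q-1-196j_0$. Number the variables from $1$, and put
\[
S=(S_1/\ell,\ S_2/\ell^2-2j_0)-m\,\E(X/\ell,X^2/\ell^2),\qquad
\theta^{(i)}=\frac{S-\xi(X_1)-\cdots-\xi(X_i)}{m+j_0-i}.
\]
Then $|S|\le C(\Lambda+1)$, so $|\theta^{(0)}|\le c_1/2$. Define a new law $Q$ for $X_1,\ldots,X_m$. Draw $X_{i+1}$ from $\nu^{\theta^{(i)}}$ until the first time that $|\theta^{(i)}|>c_1$, and from $\nu$ afterwards. We have
\[
\theta^{(i+1)}-\theta^{(i)}=-\frac{\xi(X_{i+1})-\theta^{(i)}}{m+j_0-i-1}.
\]
So under $Q$ the stopped sequence is a martingale, with $\E_Q|\theta^{(i)}-\theta^{(0)}|^2\le C/(m+j_0-i)$ and $C$ independent of $j_0$. For large $j_0$, the event
$W=\{|S-\sum_{i\le m}\xi(X_i)|\le j_0\}$
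therefore has $Q(W)\ge1/2$. By the chain rule, the relative entropy of $Q$ with respect to $\nu^{\otimes m}$ is at most $C(\Lambda^2/q+\log q)$. It is also at least $Q(W)\log(1/\PP(W))-\log2$. Hence $\PP(W)\succeq e^{-C\Lambda^2/q}$.

On $W$, the last $196j_0$ variables must have a sum $S_1'$ and a sum of squares $S_2'$, where $|S_1'|\le j_0\ell$, $j_0\ell^2\le S_2'\le3j_0\ell^2$ and $S_1'\equiv S_2'\pmod 2$. Write $S_1'$ as a sum of $4j_0$ integers in $[-R,R]$. Their squares add up to at most $j_0\ell^2$. What remains of $S_2'$ is even and nonnegative, and half of it is at most $24j_0R^2$. By Lagrange's four-square theorem, this half is a sum of $96j_0$ squares of integers in $[0,R]$. Use each of these integers once with each sign. This gives a solution inside $J$, of probability at least $(c/\ell)^{196j_0}\succeq1$.
\end{proof}

\section{A Ladder That Attains the Exponent $1/3$}\label{sec:upper}

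The ladder passes between the phases only when the entropy is completely removed. It then restores the entropy while the ordered phase is held at the monochromatic configurations, where dampening has no effect.

Let $u_s(\sigma)\propto|\Omega_\sigma|^s$. Let $\delta_j$ be the point mass at $\sigma_j=n$, and let $\delta$ be the average of the $\delta_j$. Define
\[
\bar w(\sigma)=\frac1{|\{\sigma'\in\Delta:H(\sigma')\ge H(\sigma)\}|},\qquad\vartheta=\frac{\bar w}{\bar w(\Delta)} .
\]
This is the rank weighting of Hesselbo and Stinchcombe \cite{HS}, applied to total spins in place of configurations. Each value of $H$ contributes at most $1$ to $\bar w(\Delta)$, so $1\le\bar w(\Delta)\le n^2$. Also $\bar w\ge u_0$ and $\bar w\ge\delta$. The ladder consists of the following, in order.
\begin{itemize}
\item $\rho_0=\vartheta$.
\item The distributions $\frac12(u_s+\delta)$ for $s=0,n^{-2},2n^{-2},\ldots,1$.
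\item $\rho_{M-1}$, the average of $u_1$, $\delta$ and the $o_\beta$, where $\beta$ takes $n^2$ equally spaced values from $\beta_c$ to $3\log n$.
\item $\rho_M=\pi$.
\end{itemize}
Each of these is dampened, with a nondecreasing $w$. We write $\Xi$ for any quantity of the form $n^Ce^{Cq^{1/3}}$. The only superpolynomial loss occurs at level $0$.

\begin{proposition}\label{prop:flow}
If $u_0(f)=0$, then $\vartheta(f^2)\le\Xi\,\cE_\vartheta(f)$.
\end{proposition}

The other levels are covered by pieces that mix polynomially. Let $o_{\beta,j}=\pi_\beta(\,\cdot\mid\sigma_j\ge n-L/2)$. Let $\pi_j^-$ and $\pi_j^+$ be $\pi$ conditioned on $\sigma_i\le L/2$ for all $i\ne j$, and on $\sigma_j\le n/2$ and $\sigma_j>n/2$ respectively.

\begin{lemma}\label{lem:pieces}
If $\mu$ is one of $u_s$, $o_{\beta,j}$, $\pi_j^\pm$, then $\Var_\mu f\preceq\cE_\mu(f)$ for all $f$.
\end{lemma}

We first deduce the theorem from these two statements.

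\begin{proof}[Proof of Theorem \ref{thm:upper}]
The chain holds with probability at least $1/2q$, and all its stationary probabilities exceed $e^{-n^C}$. By \eqref{eq:mix}, it suffices to show that the gap is at least $1/\Xi$.

\head{Reduction to total spins:} Given a function $F$ on the state space, let $f_i(\sigma)$ be the average of $F(\cdot,i)$ on $\Omega_\sigma$. Then $\Var F=\E(F-f)^2+\Var f$. Random transpositions on $\Omega_\sigma$ have gap at least $1/n$ \cite{DS}. A transposition of two different colors can be made in two level moves, by first recoloring the vertex whose color is less frequent (either one in a tie). That move increases $H$ and decreases $|\Omega_\sigma|$. It therefore does not decrease $\rho_i(x)=|\Omega_\sigma|^{s-1}w(H)$. Each edge is used by $O(n)$ such paths, so $\E(F-f)^2$ is at most $n^C$ times the Dirichlet form of $F$.

Permutations of the vertices are symmetries of the chain. By convexity, the Dirichlet form of $f$ is at most that of $F$. There are at least $\max(|\Omega_\sigma|,|\Omega_{\sigma'}|)$ edges between adjacent classes. Hence the Dirichlet form of $f$ is at least $n^{-C}\cE$, where
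\[
\cE=\sum_{i\le M}\cE_{\rho_i}(f_i)+\sum_{i<M}\sum_\sigma\min(\rho_i(\sigma),\rho_{i+1}(\sigma))(f_i(\sigma)-f_{i+1}(\sigma))^2 .
\]
Subtract a constant so that $u_0(f_0)=0$. It remains to show that $\rho_i(f_i^2)\le\Xi\cE$ for every $i$.

\head{Linking the pieces:} A {\em piece} is a pair $(\mu,i)$, where $\mu$ is a point mass or a distribution from Lemma \ref{lem:pieces}, and $\mu\preceq\rho_i$ pointwise. For a piece, $\Var_\mu f_i\preceq\cE$. Two pieces $(\mu,i)$ and $(\mu',i')$ are {\em linked} if $|i-i'|\le1$ and $\eta=\min(\mu,\mu')$ has mass $\succeq1$. For linked pieces,
\[
\eta(\Delta)\big(\mu(f_i)-\mu'(f_{i'})\big)^2\le3\Var_\mu f_i+3\eta\big((f_i-f_{i'})^2\big)+3\Var_{\mu'}f_{i'}\preceq\cE .
\]

We use two sequences of linked pieces for each color $j$. The first starts at $(u_0,0)$, passes through the $u_s$ at their own levels to $(u_1,M-1)$, and ends at $(\pi_j^-,M)$. Consecutive $u_s$ have bounded ratios. The last pair is a piece and is linked to $(u_1,M-1)$ because $\pi\succeq u_1$, by Corollary \ref{cor:coexist}, and $u_1(\max_i\sigma_i\le L/2)\ge1/2$.

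The second sequence runs through $(\delta_j,i)$ for $0\le i\le M-1$. It continues through $(o_{\beta,j},M-1)$ with $\beta$ decreasing from $3\log n$ to $\beta_c$, and ends at $(\pi_j^+,M)$. By Lemma \ref{lem:sweep} and symmetry, $o_{\beta,j}\le2q\,o_\beta$. Consecutive $o_{\beta,j}$ have bounded ratios. At $\beta=3\log n$ and for $N\le n/20$, the event $\sigma_j=n-N$ has weight at most $(nqe^{-0.95\beta})^N\le n^{-N}$ relative to $\sigma_j=n$. This gives the link to $\delta_j$. Finally, Corollary \ref{cor:coexist} gives $o_{\beta_c,j}\preceq\pi_j^+\preceq\pi$.

By Proposition \ref{prop:flow}, $\rho_0(f_0^2)\le\Xi\cE$, and hence $\delta_j(f_0)^2\le\Xi\cE$. Both sequences have length $O(n^2)$. Adding the differences of the means along them, we get $\mu(f_i^2)\le\Xi\cE$ for every piece listed. The levels $1,\ldots,M-2$ are averages of these pieces. Lemma \ref{lem:sweep} extends the bound to each $o_\beta$ at level $M-1$ and to $\pi$ at level $M$.

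\head{Bounded $q$:} Use the ladder $(u_0,\pi)$. The reduction to total spins, and Lemma \ref{lem:pieces} for $u_0$, hold for every $q$. Here $\pi\preceq\min(u_0,\pi)$, so $\pi(f_1^2)\le2\pi(f_0^2)+2\pi((f_1-f_0)^2)\preceq\cE$.
\end{proof}

\subsection{A Flow Across the Condensation Transition}

Write $N_j(F)=|\Delta_j(F)|=\binom{F+j-1}{j-1}$. This is nondecreasing in $j$ and $F$. For $F\le n$ it satisfies $N_j(F+1)\le jN_j(F)$ and $N_{j+1}(F)\le(n+1)N_j(F)$. We use $H$ for the sum of squares of a vector of any length. Put
\[
e_j(F)=\max\Big(0,\ \frac{2F^2}j+F-30\sqrt{j\log n}\,\Big(\frac Fj+1\Big)^2\Big).
\]
The next lemma says that, up to a factor $\Xi$, the most common way to have high energy is to have one large color and typical remaining colors.

\begin{lemma}\label{lem:jump}
\begin{enumerate}[(i)]
\item For $1\le j\le q$ and $F\le n$, a uniform point of $\Delta_j(F)$ has $H<e_j(F)$ with probability at most $n^{-15}$.
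\item For $1\le j<q$, $q^2\le S\le n$ and $0\le z\le S$, at most $\Xi N_j(S-z)$ points of $\Delta_{j+1}(S)$ have $H\ge z^2+e_j(S-z)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:flow}]
We construct a random path from each $\sigma$ to a uniform point of $\Delta$. The path randomizes the colors one at a time. The randomized colors form a {\em pool}, and one further color, the {\em leader}, is kept large enough that the energy stays at least $H(\sigma)$.

\head{Two operations:} Removing a uniformly chosen unit from a uniform point of $\Delta_j(F)$ gives a uniform point of $\Delta_j(F-1)$. Using this step or its reversal, we can {\em resize} a uniform pool by exchanging units with the leader, and the pool stays uniform.

We can also {\em enlarge} a uniform pool in $\Delta_j(F)$ by an empty color. Draw $Y$ independently, with the law of the last coordinate of a uniform point of $\Delta_{j+1}(F)$. Then move $Y$ uniformly chosen units to the new color, one at a time. The result is uniform on $\Delta_{j+1}(F)$. A given point with last coordinate $y$ is visited with probability
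\begin{equation}\label{eq:enlarge}
\frac{\PP(Y\ge y)}{N_j(F-y)}=\frac{N_{j+1}(F-y)}{N_{j+1}(F)N_j(F-y)}\le\frac{n+1}{N_{j+1}(F)}.
\end{equation}
During this operation we count the new color as part of the pool.

\head{The paths:} List a largest color of $\sigma$ first and the others in their natural order. Let $S_j$ and $H_j$ be the sum and the sum of squares of $\sigma$ over the first $j+1$ colors. Note that $S_j\ge k\ge q^2$. For $1\le j<q$, let $F_j$ be the largest integer in $[0,S_j]$ such that
\begin{equation}\label{eq:Fj}
(S_j-F)^2+e_j(F)\ge H_j\qquad\text{for all integers }0\le F\le F_j .
\end{equation}
Then
\begin{equation}\label{eq:count}
|\{\sigma'\in\Delta_{j+1}(S_j):H(\sigma')\ge H_j\}|\le\Xi N_j(F_j).
\end{equation}
This is trivial if $F_j=S_j$. Otherwise it follows from Lemma \ref{lem:jump}(ii) with $z=S_j-F_j-1$.

At stage $j$, the first $j+1$ colors consist of a leader and a uniform pool in $\Delta_j(F_j)$, and the other colors are untouched. To pass from stage $j$ to stage $j+1$:
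\begin{enumerate}[1)]
\item Of the leader and the next color, empty the smaller into the larger, which becomes the leader.
\item Resize the pool to $F'=\min(F_j,F_{j+1})$.
\item Enlarge the pool by the emptied color.
\item Resize the pool to $F_{j+1}$.
\end{enumerate}
Stage $0$ is $\sigma$ itself, with the first color as leader. From there we perform step 1), declare the emptied color to be the pool, and perform step 4). After stage $q-1$ comes a final phase, in which we resize the pool to $n$ and enlarge it by the emptied leader. The endpoint $\zeta_\sigma$ has law $u_0$, and the length is $O(qn)$.

Call a path {\em good} if, whenever its pool has $j$ colors and total $F$, the pool has $H\ge e_j(F)$. By Lemma \ref{lem:jump}(i), \eqref{eq:enlarge} and a union bound, the path is good with probability at least $1/2$. On a good path, every point $\zeta$ up to stage $q-1$ has $H(\zeta)\ge H(\sigma)$. Indeed, step 1) increases $H$. In step 2), if $x$ is the original size of the next color, the leader contributes $(S_j-F+x)^2\ge(S_j-F)^2+x^2$, and \eqref{eq:Fj} applies. In steps 3) and 4) we use \eqref{eq:Fj} for $j+1$. Hence $\bar w(\zeta)\ge\bar w(\sigma)$ at all these points.

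\head{Congestion:} We claim that for each $\zeta\in\Delta$,
\begin{equation}\label{eq:congestion}
\sum_\sigma\bar w(\sigma)\,\PP(\text{the path from $\sigma$ is good and visits }\zeta)\le\Xi\,\bar w(\zeta).
\end{equation}
Consider visits between stages $j$ and $j+1$. Fix $j$, the first color, and the values $S_j,H_j,x$. There are at most $n^C$ choices. They determine $F_j$ and $F_{j+1}$, and $\zeta$ determines $\sigma$ outside the first $j+2$ colors. If $j=0$, then $\sigma$ is determined. If $j\ge1$, then by \eqref{eq:count} for $j$ and for $j+1$, the number of possible $\sigma$ is at most
\[
\Xi\min\big(N_j(F_j),N_{j+1}(F_{j+1})\big)\preceq\Xi N_j(F').
\]
Each of them visits $\zeta$ in steps 1)--4) with probability $\preceq1/N_j(F')$. This is \eqref{eq:enlarge} in step 3), and in the other steps the pool is uniform on a set of size at least $N_j(F')$. Since $\bar w(\sigma)\le\bar w(\zeta)$, these visits satisfy \eqref{eq:congestion}.

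In the final resizing, a point $\zeta$ with leader of size $z$ is visited with probability at most $1/N_{q-1}(n-z)$. If it lies on a good path, Lemma \ref{lem:jump}(ii) shows that this is at most $\Xi\bar w(\zeta)$. In the final enlargement, the probability is at most $(n+1)/|\Delta|\le(n+1)\bar w(\zeta)$. As $\bar w(\Delta)\le n^2$, this proves \eqref{eq:congestion}.

A path that uses an edge visits both of its ends. By \eqref{eq:congestion} and Cauchy--Schwarz,
\[
\sum_\sigma\bar w(\sigma)\,\E[(f(\sigma)-f(\zeta_\sigma))^2;\text{good}]\le\Xi\,\cE_{\bar w}(f).
\]
Finally, $\frac12f(\sigma)^2\le2\E[(f(\sigma)-f(\zeta_\sigma))^2;\text{good}]+2\Var_{u_0}f$, and $\Var_{u_0}f\preceq\cE_{\bar w}(f)$ by Lemma \ref{lem:pieces}. Multiply by $\bar w(\sigma)$ and sum.
\end{proof}

\subsection{Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:pieces}]
By symmetry take $j=1$. Each distribution has the form $\mu(\sigma)\propto\omega_1(\sigma_1)\prod_{i\ge2}\omega(\sigma_i)$. The sequence $\omega$ is log-concave, being either $(x!)^{-s}$ or $e^{x^2/2L}/x!$ restricted to $x\le L/2$. The law $p$ of $\sigma_1$ satisfies
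\begin{equation}\label{eq:unimodal}
p(m)\succeq\min(p(m'),p(m''))\qquad\text{for }m'\le m\le m''.
\end{equation}
For $u_s$ this holds because $p$ is log-concave. In the other cases it follows from Lemma \ref{lem:marginal}, since $\phi_\beta$ is unimodal on the relevant interval.

Efron's theorem \cite{Efr} states that independent log-concave integer random variables, conditioned on their sum, are jointly stochastically increasing in that sum. A monotone coupling for two consecutive sums differs by exactly one unit. So $\mu(\,\cdot\mid\sigma_1=m)$ and $\mu(\,\cdot\mid\sigma_1=m+1)$ can be coupled on adjacent pairs $(\sigma,\sigma')$. Such a pair has probability at most $\min(\mu(\sigma)/p(m),\mu(\sigma')/p(m+1))$. With $g(m)=\mu(f\mid\sigma_1=m)$, Cauchy--Schwarz along intervals and \eqref{eq:unimodal} give
\[
\Var_pg\preceq\sum_m\min(p(m),p(m+1))(g(m+1)-g(m))^2\le\cE_\mu(f).
\]
Conditionally on $\sigma_1,\ldots,\sigma_{i-1}$, the law of $\sigma_i$ is log-concave. The same argument therefore bounds each of the $q-1$ terms in the martingale decomposition of $\Var_\mu f$.
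\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:jump}]
A uniform point of $\Delta_j(F)$ consists of $j$ independent geometric variables $X_i\ge0$ of mean $a=F/j$, conditioned on having sum $F$. That event has probability $j/(F+j)$ times the probability of the mode of a binomial distribution with $F+j$ trials. This is at least $n^{-3}$. Also $\E X_i^2=2a^2+a$ and $\E X_i^4\le24(a+1)^4$.

(i) From $e^{-y}\le1-y+y^2/2$ for $y\ge0$ we get the lower tail bound
\[
\PP\Big(\sum X_i^2\le j\E X_1^2-t\Big)\le\exp\big(-t^2/(2j\E X_1^4)\big).
\]
At $t=30\sqrt{j\log n}(a+1)^2$ this is at most $n^{-18}$.

(ii) At most $q(n+1)N_j(S-z)$ points have a coordinate of size at least $z$. For the others, fix the position and the value $m<z$ of a largest coordinate, and suppose that some such point has $H\ge z^2+e_j(S-z)$. Put $F=S-m$, $d=z-m$ and $a=F/j$. From $z^2\le H\le mS$ we get $d\le F/2$. From $z^2\le m^2+F^2$ we get $(F+1)^2>2S\ge2q^2$, so $a\ge1$. Thus the decay rate $\gamma=\log(1+1/a)$ of the geometric distribution lies in $[1/(2a),1/a]$. By concavity of the logarithm,
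\[
\log\frac{N_j(F)}{N_j(F-d)}=\sum_{i=0}^{d-1}\log\Big(1+\frac{j-1}{F-i}\Big)\le\gamma\sum_{i=0}^{d-1}\frac F{F-i}\le1.4\,\gamma d .
\]
It therefore suffices to prove
\begin{equation}\label{eq:chernoff}
\PP\Big(\sum X_i^2\ge z^2-m^2+e_j(F-d),\ \max X_i\le m\Big)\le\Xi e^{-1.4\gamma d}.
\end{equation}
This is trivial if $d\le2aq^{1/3}$, so assume the opposite. The threshold in \eqref{eq:chernoff} exceeds $j\E X_1^2$ by at least
\[
d(2m+d-5a)-120a^2\sqrt{q\log n}.
\]
Let $m'=\max(m,aq^{1/3})$ and $\lambda=3\gamma/(4m')$, so that $\lambda a^2\le q^{-1/3}$. Then
\[
\E[e^{\lambda X_1^2};X_1\le m]\le1+\lambda\E X_1^2+\tfrac12\lambda^2\E[X_1^4e^{3\gamma X_1/4}]\le\exp(\lambda\E X_1^2+Cq^{-2/3}).
\]
By Markov's inequality, the probability in \eqref{eq:chernoff} is at most
\[
\exp\Big(Cq^{1/3}+120q^{1/6}\sqrt{\log n}-\lambda d(2m+d-5a)\Big).
\]
The middle term is at most $60(q^{1/3}+\log n)$. Moreover $2m+d\ge2m'$ and $5a\le m'/10$, so $\lambda d(2m+d-5a)\ge1.4\gamma d$. This proves \eqref{eq:chernoff}.
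\end{proof}

\end{document}
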